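\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}

\title{Blow-up and Global Well-posedness in PDE-based Power Tracking Control of Heterogeneous TCL Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Fokker--Planck model of thermostatically controlled loads (TCLs) with a moving deadband, for which Zheng, Zhu, and Li stated that an input-output linearizing feedback yields a global solution. We show that this statement is false, and we replace it by a sharp one. Without switching disturbances, for every positive Lipschitz initial ON density and every locally Lipschitz reference, exactly one constant shift of the reference gives a global solution. Every other shift leads to finite-time blow-up, in which at least half of the ON population concentrates at an end of the deadband. We also prove uniqueness without the earlier condition on boundary values. The threshold solutions are then used to design a different control law for the same plant, with a preview of the references and of the ambient temperature. Provided that the ON mass does not vanish, the new closed loop has a unique global solution for all integrable data and locally integrable disturbances. Under uniform bounds on the references, their rates, the ambient temperature, and the ON mass and its reciprocal, the tracking error is input-to-state stable up to a decaying transient and a term that is exponentially small in the preview horizon.
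\end{abstract}

\section{Introduction}\label{sec:intro}
Air conditioners, water heaters, and other thermostatically controlled loads (TCLs) store thermal energy, so the consumption of a large population can be shifted in time with little loss of comfort. A continuum description of such a population was derived by Malham\'e and Chong \cite{MC}. It consists of two Fokker--Planck equations, one for the loads in the ON state and one for those in the OFF state. Actuation through the temperature set-point was developed in \cite{BF,Callaway}, and the diffusion term was used in \cite{Moura} to represent heterogeneity.

One way to control this model without discretizing it is input-output linearization. It was applied to a weighted aggregate power on a fixed temperature range in \cite{ZLZL}. Zheng, Zhu, and Li \cite{ZZL} extended the design to a moving deadband, with switching in the interior and at the endpoints treated as a disturbance. Their main result, \cite[Theorem~1]{ZZL}, states that the closed loop has a global $C^{2,1}$ solution for all admissible data. They prove uniqueness among solutions that share the same difference of boundary values \cite[Theorem~2]{ZZL}, and an $L^1$ bound for disturbances that are integrable over the whole time axis \cite[Theorem~4]{ZZL}. The later work \cite{ZZZ} uses other boundary conditions and another output, and takes the regularity of the solution as a hypothesis.

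The linearizing feedback makes the drift depend on the boundary values of the density. The closest mathematical results on such a coupling come from models of cell polarization. Calvez, Hawkins, Meunier, and Voituriez \cite{CHMV} showed that the mass $1$ is critical on a half-line, and Lepoutre, Meunier, and Muller \cite{LMM} proved blow-up there for supercritical mass without a monotonicity assumption. On an interval, Meunier and Souplet \cite{MS} proved global existence for mass at most $1$ and, improving on \cite{CHMV}, blow-up for larger mass when the initial density is monotone and nonconstant. Reflected diffusions with a prescribed mean, which correspond to the critical coupling, are treated in \cite{Coghi}. We will see that the closed loop of \cite{ZZL} is a forced version of the interval problem with mass $2$. The two endpoints compete, the forcing destroys monotonicity, and the cited results do not decide which solutions are global.

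The present work answers this question and then recovers global well-posedness by a change of control law. Its contributions are as follows.
\begin{enumerate}
\item Suppose that there is no switching and that the initial ON density is positive and Lipschitz. Along each line $y_d+cg$ of locally Lipschitz references, with $g$ nondecreasing and positive for $t>0$, the linearizing closed loop is globally solvable for \emph{exactly one} value $c_*$ (Theorem~\ref{thm:threshold}). The other solutions blow up. For bounded signals with bounded rates, the blow-up time is of order $\log(1/|c-c_*|)$ as $c\to c_*$. No smallness, symmetry, or monotonicity of the density is assumed. In particular, \cite[Theorem~1]{ZZL} does not hold as stated (Section~\ref{sec:case}).
\item For the same plant and output, a law with preview gives a unique global solution for all $L^1$ data and locally integrable disturbances such that the ON mass does not vanish (Theorem~\ref{thm:global}). Under the uniform bounds (B) below, it satisfies a global tracking estimate (Theorem~\ref{thm:tracking}).
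\item The boundary condition in the uniqueness theorem of \cite{ZZL} is removed (Theorem~\ref{thm:local}). Its $L^1$ bound is extended to every locally bounded control and to bounded persistent disturbances that keep the ON mass bounded (Theorem~\ref{thm:L1}).
\end{enumerate}

Several tools are taken from earlier work. The first moment argument comes from \cite{CHMV}, the comparison of distribution functions from \cite{LMM}, and the heat kernel formulation of the local problem is also used in \cite{MS}. We use a two-point maximum principle in the spirit of \cite{AC} and the reflection coupling of \cite{LR}. Tracking by means of a bounded solution of unstable internal dynamics is the idea of stable inversion \cite{DCP,ZD}. The main new step is to show that the solution separating blow-up at the two endpoints is itself global. This rests on a two-point inequality that holds for every control.

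The paper is organized as follows. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:design} presents the two control laws. Well-posedness and stability are addressed in Sections~\ref{sec:wp} and~\ref{sec:stab}. Section~\ref{sec:case} gives an explicit example, and Section~\ref{sec:concl} contains concluding remarks. Notation, linear theory, and the longer proofs are placed in the appendices.

\section{Aggregate model of TCL populations}\label{sec:model}
\subsection{PDE model with a moving deadband}
Let $w$ and $v$ be the temperature distributions of the ON and OFF loads on the deadband $(\underline x(t),\overline x(t))$. The band has constant width $\Delta x$, and its velocity $u=\dot{\underline x}=\dot{\overline x}$ is the control. Put
\[
\alpha_j=\frac{x_e(t)-x-jR_{\rm th}P}{R_{\rm th}C_{\rm th}},\qquad j=0,1,
\]
where $x_e$ is the ambient temperature and $R_{\rm th},C_{\rm th},P$ are the thermal resistance, capacitance, and power. The model of \cite{ZZL} is
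\[
w_t=\big(\beta w_x-(\alpha_1-u)w\big)_x+\delta,\qquad v_t=\big(\beta v_x-(\alpha_0-u)v\big)_x-\delta .
\]
The quantity $\beta w_x-(\alpha_1-2u)w$ is prescribed to be $\underline\sigma(t)$ at $\underline x$ and $\overline\sigma(t)$ at $\overline x$, and $\beta v_x-(\alpha_0-2u)v$ takes the opposite values. The switching terms $\delta,\underline\sigma,\overline\sigma$ are given disturbances. The output is the weighted power $\frac P\eta\int(ax+b(t))w\dd x$, where $\eta>0$ and $a\neq0$.

\subsection{Normalized PDE model}
We use the variable $z=(x-\underline x)/\Delta x$, measure time in units of $(\Delta x)^2/\beta$, and rescale the control and the disturbances accordingly. Set
\[
\xi=\frac{\underline x}{\Delta x},\qquad \gamma=\frac{(\Delta x)^2}{\beta R_{\rm th}C_{\rm th}},\qquad
\theta_j=\frac{x_e-jR_{\rm th}P}{\Delta x},\qquad p=-\frac{b}{a\Delta x}.
\]
We collect the disturbances in a measure $d(t)$ on $[0,1]$ with total variation $|d(t)|$:
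\[
\langle d,\varphi\rangle=\int_0^1\delta\varphi\dd z+\overline\sigma\varphi(1)-\underline\sigma\varphi(0),\qquad
|d|=\|\delta\|_1+|\overline\sigma|+|\underline\sigma| .
\]
For a function $h$ of time, let $\mathrm L(h,d)$ denote the linear problem
\[
w_t=\big(w_z-(h-\gamma z)w\big)_z+\delta\ \text{ in }(0,1),\qquad
w_z-(h-\gamma z)w=\begin{cases}\underline\sigma,&z=0,\\ \overline\sigma,&z=1.\end{cases}
\]
The plant then takes the fixed-boundary form used in \cite{ZZL}:
\begin{equation}\label{plant}
w\text{ solves }\mathrm L(h_1,d),\qquad v\text{ solves }\mathrm L(h_0,-d),\qquad \dot\xi=u,\qquad h_j=\gamma(\theta_j-\xi)-2u,
\end{equation}
with initial data $(w^0,v^0,\xi^0)$. After division by $aP(\Delta x)^2/\eta$, the output and the tracking error are
\begin{equation}\label{output}
y=\int_0^1(z+\xi-p)w\dd z,\qquad e=y-y_d,
\end{equation}
where $y_d$ is the reference. The ON mass does not depend on the control:
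\begin{equation}\label{mass}
m(t):=\int_0^1w^0\dd z+\int_0^t\langle d(s),1\rangle\dd s=\int_0^1w(z,t)\dd z .
\end{equation}

\section{Power tracking control design}\label{sec:design}
\subsection{The linearizing law and its internal dynamics}
A continuous solution of $\mathrm L(h,d)$ satisfies (see Appendix~\ref{app:linear})
\begin{equation}\label{moment}
\frac{\mathrm d}{\mathrm dt}\int_0^1zw\dd z=w(0,t)-w(1,t)+\int_0^1(h-\gamma z)w\dd z+\langle d,z\rangle .
\end{equation}
Fix a gain $k>0$ and suppose that $m\ne0$. By \eqref{plant}--\eqref{moment}, the error obeys
\begin{equation}\label{error}
\dot e=-ke+\Gamma,\qquad \Gamma=\langle d,z+\xi-p\rangle,
\end{equation}
if and only if
\begin{equation}\label{lin}
u=-\dot p-\frac1m\Big[w(1,t)-w(0,t)-\gamma\int_0^1(\theta_1-\xi-z)w\dd z+\dot y_d-ke\Big].
\end{equation}
This is the law of \cite{ZZL}. The formulas printed there differ from it by constant factors which are inconsistent with \eqref{error} in general and which equal $1$ when $a=\Delta x=1$.

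To identify the internal dynamics, take $d=0$. For a function $n$ of unit mass, write
\[
N(z,t)=\int_0^zn(z',t)\dd z',\qquad J(t)=\int_0^1zn(z,t)\dd z,\qquad \omega(t)=n(1,t)-n(0,t).
\]
Let $n=w/m$. By \eqref{error}, the mean ON temperature $X=\xi+J$ is the known function
\begin{equation}\label{Xf}
X=p+\frac{y_d+e(0)\ee^{-kt}}m,\qquad\text{and we put}\qquad f=2\dot X+\gamma(X-\theta_1).
\end{equation}
Substituting $\xi=X-J$ in \eqref{plant} gives $h_1=\gamma J+2\dot J-f$, while \eqref{moment} gives $\dot J=-\omega+h_1-\gamma J$. Eliminating $\dot J$, we arrive at the \emph{reduced problem}
\begin{equation}\label{red}
n\text{ solves }\mathrm L(h,0),\qquad h=2\omega+\gamma J+f,\qquad n(\cdot,0)=n^0 .
\end{equation}
For any forcing $f$, its solutions satisfy
\begin{equation}\label{Jdot}
\dot J=\omega+f .
\end{equation}
Conversely, let $n$ solve \eqref{red} with $n^0=w^0/m$ and $f$ as in \eqref{Xf}. Then
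\begin{equation}\label{back}
w=mn,\qquad \xi=X-J,\qquad u=\dot X-\omega-f
\end{equation}
give $h_1=h$ and \eqref{error}, and hence a solution of the closed loop \eqref{plant}, \eqref{lin}.

\subsection{A law with preview}
Let $\PP$ be the set of Lipschitz functions that are positive on $[0,1]$ and have integral $1$. Proposition~\ref{prop:red} below shows that \eqref{red} preserves $\PP$. It also shows that for $n^0\in\PP$ and $f\in L^\infty_\loc(\Rp)$ there is exactly one number $c$ for which \eqref{red} with forcing $f+c\one_{[0,1)}$ has a global solution. We denote this number by $\mathcal C(n^0,f)$.

Fix a preview horizon $H\in[1,\infty]$. The controller carries an internal density $n^*$, with $n^*(\cdot,0)\equiv1$, whose moment and trace difference are written $J^*$ and $\omega^*$. At each time $j=0,1,2,\dots$ it measures $m(j)$ and forms
\begin{equation}\label{plan}
r_j=p+\frac{y_d}{m(j)},\qquad f_j=2\dot r_j+\gamma(r_j-\theta_1),\qquad
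c_j=\mathcal C\big(n^*(\cdot,j),\,f_j(j+\cdot)\one_{[0,H)}\big).
\end{equation}
On $[j,j+1)$ it advances $n^*$ by \eqref{red} with forcing $f_j+c_j$, and it applies
\begin{equation}\label{preview}
u=\dot r_j-(\omega^*+f_j+c_j)-k(\xi-r_j+J^*).
\end{equation}
This law uses $p$, $y_d$, and $\theta_1$ on $[j,j+H)$. The only measurements it needs are the position of the band and samples of the number of ON loads.

\section{Well-posedness and stability of the closed-loop systems}
\subsection{Well-posedness}\label{sec:wp}
We work under the following assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] $\gamma,k>0$, $\theta_0,\theta_1\in L^\infty_\loc(\Rp)$, and $p,y_d$ are locally Lipschitz on $\Rp$.
\item[\textbf{(A2)}] $\xi^0\in\R$, $w^0,v^0\in L^1(0,1)$, and $\delta,\underline\sigma,\overline\sigma$ are measurable with $|d|\in L^1_\loc(\Rp)$.
\item[\textbf{(A3)}] $m(t)\neq0$ for all $t\ge0$.
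\end{enumerate}
In contrast with \cite{ZZL}, they contain no H\"older regularity and no compatibility condition. For estimates that are uniform in time, we will add the following.
\begin{enumerate}
\item[\textbf{(B)}] $\theta_1,p,\dot p,y_d,\dot y_d,m,1/m$ are bounded in absolute value on $\Rp$ by a constant $B_0$.
\end{enumerate}

\begin{definition}\label{def}
Let $0<T\le\infty$ and $h\in L^\infty_\loc([0,T))$. A function $w\in C([0,T);L^1(0,1))$ solves $\mathrm L(h,d)$ with datum $w^0$ if, for all $t<T$ and all $\varphi\in C^2[0,1]$ with $\varphi'(0)=\varphi'(1)=0$,
\begin{equation}\label{weak}
\int_0^1\big(w(z,t)-w^0\big)\varphi\dd z=\int_0^t\Big[\int_0^1w\big(\varphi''+(h-\gamma z)\varphi'\big)\dd z+\langle d,\varphi\rangle\Big]\dd s .
\end{equation}
In a solution of \eqref{plant} we require $u\in L^\infty_\loc([0,T))$, and control laws hold almost everywhere. For \eqref{lin} and \eqref{red}, which involve boundary values, we also require $w$, respectively $n$, to be continuous on $[0,1]\times[0,T)$.
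\end{definition}

An integration by parts shows that the $C^{2,1}$ distributional solutions of \cite{ZZL} are solutions in this sense. We begin with the local theory, which is proved in Appendix~\ref{app:local}.

\begin{theorem}\label{thm:local}
Assume \textup{(A1)--(A3)}. The linearizing closed loop \eqref{plant}, \eqref{lin} has at most one solution on any interval $[0,T)$. If $w^0\in C[0,1]$ and $|d|\in L^r_\loc(\Rp)$ for some $r>2$, then it has a solution on a maximal interval $[0,T)$, $T>0$, and $T<\infty$ only if $w(1,t)-w(0,t)$ is unbounded on $[0,T)$.
\end{theorem}

Our main result determines when $T=\infty$. It involves two positive constants that depend only on $\gamma$:
\begin{equation}\label{nu0}
\varrho=\ee^{-\gamma}\,\mathbb P\big(|\mathcal G|>\tfrac12\big),\qquad \nu_0=\log\big(1+\tfrac\varrho2\big),
\end{equation}
where $\mathcal G$ is a centered Gaussian variable of variance $(1-\ee^{-2\gamma})/\gamma$.

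\begin{theorem}\label{thm:threshold}
Assume \textup{(A1)} and \textup{(A2)}, with $d=0$ and with $w^0$ Lipschitz and positive on $[0,1]$. Let $g$ be locally Lipschitz and nondecreasing on $\Rp$, with $g(t)>0$ for $t>0$; for instance, $g\equiv1$. Let $T(c)$ be the maximal existence time of \eqref{plant}, \eqref{lin} with the reference $y_d+cg$.
\begin{enumerate}
\item[(i)] There is exactly one $c_*\in\R$ such that $T(c_*)=\infty$.
\item[(ii)] There is a constant $C$ such that
\[
T(c)\le C+\frac1{\nu_0}\log^+\frac1{|c-c_*|}\qquad\text{for all }c\ne c_* .
\]
If $c<c_*$, then as $t\uparrow T(c)$ we have $w(0,t)\to\infty$, $w(1,t)\to0$, $u(t)\to+\infty$ outside a null set of times, and
\[
\liminf_{t\uparrow T(c)}\int_0^zw(z',t)\dd z'\ge\frac m2\qquad\text{for every }z\in(0,1].
\]
If $c>c_*$, the same holds with the endpoints exchanged and with $u(t)\to-\infty$.
\item[(iii)] If \textup{(B)} holds and $g,\dot g$ are bounded, then $w$ and $u$ are bounded for $c=c_*$, and there is $C>0$ such that $T(c)\ge C^{-1}\log(1/|c-c_*|)-C$ for all $c\neq c_*$.
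\end{enumerate}
\end{theorem}

Recall that \eqref{error} is equivalent to \eqref{lin}. Thus for $c\ne c_*$ no locally bounded control at all, causal or not, achieves $\dot e=-ke$ on $\Rp$. The theorem is a consequence of the next proposition, which is proved in Appendix~\ref{app:red}.

\begin{proposition}\label{prop:red}
Let $\gamma>0$, $n^0\in\PP$, and $f\in L^\infty_\loc(\Rp)$.
\begin{enumerate}
\item[(i)] Problem \eqref{red} has a unique maximal solution, defined on $[0,T)$, and $n(\cdot,t)\in\PP$ for $t<T$. If $T<\infty$, then $\omega\to-\infty$ or $\omega\to+\infty$ as $t\uparrow T$. In the first case $n(0,t)\to\infty$, $n(1,t)\to0$, and $\liminf N(z,t)\ge\frac12$ for every $z>0$. The second case is its mirror image. If $T=\infty$ and $|f|\le F$, then $n$ and $n_z$ are bounded by a constant depending only on $\gamma,F,n^0$.
\item[(ii)] Let $q\in L^\infty_\loc(\Rp)$ satisfy $q\ge0$ and $\int_0^tq>0$ for all $t>0$. Let $T(c)$ be the maximal time for the forcing $f+cq$. Then $T(c_*)=\infty$ for exactly one $c_*$. For $c\ne c_*$, we have $\omega\to\operatorname{sgn}(c-c_*)\infty$ as $t\uparrow T(c)$, and
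\[
T(c)\le2+\frac1{\nu_0}\log^+\frac1{|c-c_*|\int_0^1q}.
\]
If $f$ and $q$ are bounded, then also $T(c)\ge C^{-1}\log(1/|c-c_*|)-C$ for some $C>0$.
\item[(iii)] There is $C_\gamma$, depending only on $\gamma$, such that for all $\tilde f\in L^\infty_\loc(\Rp)$,
\[
|\mathcal C(n^0,f)-\mathcal C(n^0,\tilde f)|\le C_\gamma\operatorname*{ess\,sup}_{t\ge0}\,\ee^{-\nu_0t}|f(t)-\tilde f(t)| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Replacing $y_d$ by $y_d+cg$ adds $c\hat g/m$ to $X$ in \eqref{Xf}, where $\hat g=g-g(0)\ee^{-kt}$. The function $\hat g$ is nondecreasing and is positive for $t>0$. The forcing therefore becomes $f+cq$, with
\begin{equation}\label{q}
q=(2\dot{\hat g}+\gamma\hat g)/m>0\quad\text{a.e.}
\end{equation}
Under the assumptions of (iii), $\dot X$, $f$, and $q$ are bounded. All claims now follow from Proposition~\ref{prop:red}(i),(ii) and \eqref{back}, since $v$ solves a linear problem once $u$ is known.
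\end{proof}

The obstruction persists under balanced switching, such as steady cycling with $\delta=0$ and $\underline\sigma=\overline\sigma>0$. The following statement is proved at the end of Appendix~\ref{app:red}.

\begin{corollary}\label{cor}
Assume \textup{(A1)} and \textup{(A2)}. Let $w^0$ be continuous, $|d|$ bounded, $m$ a positive constant, and $g$ as in Theorem~\ref{thm:threshold}. If \eqref{plant}, \eqref{lin} has a global solution with $w\ge0$ for the reference $y_d+c_0g$, then it has no global solution for $y_d+cg$ with $c\ne c_0$.
\end{corollary}

With the preview law, global existence and uniqueness hold for all data.

\begin{theorem}\label{thm:global}
Assume \textup{(A1)--(A3)} and let $H\in[1,\infty]$. The closed loop \eqref{plant}, \eqref{plan}, \eqref{preview} has a unique solution on $\Rp$. If $w^0,v^0\in C[0,1]$ and $|d|\in L^r_\loc(\Rp)$ for some $r>2$, then $w$ and $v$ are continuous on $[0,1]\times\Rp$.
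\end{theorem}

\begin{proof}
By \eqref{mass}, the numbers $m(j)\neq0$ are fixed by the data, and $f_j\in L^\infty_\loc(\Rp)$. Suppose that $n^*(\cdot,j)\in\PP$. By the choice of $c_j$, the solution of \eqref{red} that starts from this density at time $j$, with forcing $f_j\one_{[j,j+H)}+c_j\one_{[j,j+1)}$, is global and stays in $\PP$. Since $H\ge1$, it coincides with $n^*$ on $[j,j+1]$. By induction, $n^*$ is uniquely defined and continuous for all times. Then \eqref{preview} is a linear equation for $\xi$ with locally bounded forcing, so it determines $\xi$ and $u\in L^\infty_\loc(\Rp)$. The assertions on $w$ and $v$ follow from (L1) in Appendix~\ref{app:linear}.
\end{proof}

\subsection{Stability}\label{sec:stab}
We first record a decay estimate whose constants do not depend on the control.

\begin{proposition}\label{prop:mix}
Let $w$ solve $\mathrm L(h,d)$, with $\int_0^1w^0\dd z=0$ and $\langle d,1\rangle=0$. Then
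\[
\|w(\cdot,t)\|_1\le\frac4\pi\Big(\ee^{-\pi^2t}\|w^0\|_1+\int_0^t\ee^{-\pi^2(t-s)}|d(s)|\dd s\Big).
\]
\end{proposition}

\begin{proof}
We use the representation (L2) of Appendix~\ref{app:linear} and reflection coupling \cite{LR}. Start two reflected diffusions $Z<Z'$ at time $s$. Drive them by $-B$ and $B$ until they meet, and let them move together afterwards. Before they meet, both the drift and the reflections decrease $Z'-Z$, and $Z'-Z\le1$. If they have not met by time $t$, it follows that
\[
B_\tau-B_{\tau'}<8^{-1/2}\qquad\text{for all }s\le\tau\le\tau'\le t .
\]
By L\'evy's identity, this event has the probability of $\{\sup_{[0,t-s]}|B|<8^{-1/2}\}$, namely
\[
\frac4\pi\sum_{i\ge0}\frac{(-1)^i}{2i+1}\ee^{-(2i+1)^2\pi^2(t-s)}\le\frac4\pi\ee^{-\pi^2(t-s)} .
\]
Hence $U(t,s)$ multiplies the total variation of a measure of zero mass by at most $\frac4\pi\ee^{-\pi^2(t-s)}$. The claim follows from (L2).
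\end{proof}

\begin{theorem}\label{thm:L1}
Assume \textup{(A1)} and \textup{(A2)}. For every locally bounded control, the solution of \eqref{plant} satisfies
\[
\|w(\cdot,t)\|_1\le|m(t)|+\frac8\pi\Big(\ee^{-\pi^2t}\|w^0\|_1+\int_0^t\ee^{-\pi^2(t-s)}|d(s)|\dd s\Big).
\]
The same holds for $v$, with $v^0$ and $\int_0^1(w^0+v^0)\dd z-m(t)$ in place of $w^0$ and $m(t)$.
\end{theorem}

\begin{proof}
Let $n$ solve $\mathrm L(h_1,0)$ with datum $1$, so that $n(\cdot,t)$ is a probability density. Then $w-mn$ solves $\mathrm L(h_1,d-\dot mn)$. Its datum and source have zero mass, and their norms are at most $2\|w^0\|_1$ and $2|d|$. Apply Proposition~\ref{prop:mix}. The proof for $v$ is the same.
\end{proof}

The hypothesis of \cite[Theorem~4]{ZZL} bounds the integrals of the disturbances over all measurable sets, which amounts to $|d|\in L^1(\Rp)$. Theorem~\ref{thm:L1} also gives a uniform bound when $m$ and $|d|$ are merely bounded. We turn to the tracking performance of the preview law.

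\begin{theorem}\label{thm:tracking}
Assume \textup{(A1)--(A3)} and \textup{(B)}. Let $H\in[1,\infty]$, $0<\nu<\pi^2$, and $\nu\le k$. There is a constant $C$, depending only on $\gamma,k,\nu,B_0$, such that the solution in Theorem~\ref{thm:global} satisfies $|u|\le C(1+|\xi^0|)$ and
\[
|e(t)|+\|w(\cdot,t)-m(t)n^*(\cdot,t)\|_1\le C\BB(t)\qquad\text{for all }t\ge0,
\]
where
\[
\BB(t)=\big(1+|\xi^0|+\|w^0\|_1\big)\ee^{-\nu t}+\int_0^t\ee^{-\nu(t-s)}|d(s)|\dd s+\ee^{-\nu_0H}.
\]
In particular, for $H=\infty$ the error tends to zero if $|d|\in L^1(\Rp)$, and it does so exponentially if $d=0$.
\end{theorem}

\begin{proof}
By (B), $|f_j|\le C$ and $|f_j-f_{j-1}|\le C|m(j)-m(j-1)|$ on $\Rp$.

The solution of $\mathrm L(\gamma/2,0)$ with datum $1$ is symmetric about $z=\frac12$, so it solves \eqref{red} with $f=0$. Thus $\mathcal C(1,0)=0$. For $j\ge1$, the global solution selected at time $j-1$ passes through $n^*(\cdot,j)$, and so
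\[
\mathcal C\big(n^*(\cdot,j),\,f_{j-1}(j+\cdot)\one_{[0,H-1)}\big)=0 .
\]
Proposition~\ref{prop:red}(iii) now gives
\begin{equation}\label{cj}
|c_0|\le C,\qquad |c_j|\le C\big(|m(j)-m(j-1)|+\ee^{-\nu_0H}\big)\quad(j\ge1).
\end{equation}
Hence $n^*$ is a global solution of \eqref{red} with datum $1$ and with forcing bounded by $C$. By Proposition~\ref{prop:red}(i), $|n^*|+|n_z^*|\le C$.

Put $\zeta=\xi-r_j+J^*$ on $[j,j+1)$. By \eqref{Jdot} and \eqref{preview}, $\dot\zeta=-k\zeta$ on this interval. At time $j\geq1$, $\zeta$ jumps by at most $C|m(j)-m(j-1)|$. It follows that $|\zeta|+|u|\le C(1+|\xi^0|)$. Moreover, $|\dot m|\le|d|$ and $\nu\le k$, so summing the jumps and using \eqref{cj} we obtain
\begin{equation}\label{small}
|\zeta(t)|+|c_j|+|m(t)-m(j)|\le C\BB(t),\qquad t\in[j,j+1).
\end{equation}

Let $h^*=2\omega^*+\gamma J^*+f_j+c_j$. Inserting \eqref{preview} in \eqref{plant} yields $h_1-h^*=c_j+(2k-\gamma)\zeta$. By \eqref{weak}, $\rho=w-mn^*$ solves $\mathrm L(h_1,\hat d)$, where
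\[
\langle\hat d,\varphi\rangle=\langle d,\varphi\rangle-\dot m\int_0^1n^*\varphi\dd z
+m(h_1-h^*)\Big(\big[n^*\varphi\big]_{z=0}^{z=1}-\int_0^1n_z^*\varphi\dd z\Big).
\]
Both $\rho(\cdot,0)$ and $\hat d$ have zero mass, and $|\hat d|\le2|d|+C\BB$. Since $\ee^{\nu t}\BB(t)$ is nondecreasing,
\[
\int_0^t\ee^{-\pi^2(t-s)}\BB(s)\dd s\le\frac{\BB(t)}{\pi^2-\nu}.
\]
Proposition~\ref{prop:mix} therefore gives $\|\rho(\cdot,t)\|_1\le C\BB(t)$. Finally, on $[j,j+1)$,
\[
e=\int_0^1z\rho\dd z+m\zeta+\frac{m-m(j)}{m(j)}\,y_d ,
\]
and \eqref{small} completes the proof.
\end{proof}

\section{Case study}\label{sec:case}
We compare the two laws on a population that is initially at rest. Take $a=\Delta x=\beta=1$, $\eta=P$, $b=0$, a constant ambient temperature, and $d=0$. Let
\[
\xi^0=0,\qquad w^0=\ee^{\gamma\theta_1z-\gamma z^2/2},\qquad v^0=\ee^{\gamma\theta_0z-\gamma z^2/2},\qquad
y_d(t)=\int_0^1zw^0\dd z+\frac{c\,t^2}{1+t^2}.
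\]
For every $c$ we have $e(0)=\dot y_d(0)=0$, so \eqref{lin} gives $u(0)=0$ and both initial fluxes vanish. The data are smooth and compatible, and the ON mass is a positive constant. They satisfy all the conditions imposed on the data in \cite[(A1)--(A4)]{ZZL}.

For $c=0$ the state is stationary, so $c_*=0$ in Theorem~\ref{thm:threshold}. For every $c\ne0$ and every gain $k$, the linearizing closed loop blows up, at a time comparable to $\log(1/|c|)$ when $|c|$ is small. This contradicts \cite[Theorem~1]{ZZL}. The gap lies in Step~2 of the proof of \cite[Proposition~1]{ZZL}, where a uniform $L^\infty$ bound on the approximate solutions is inferred from their continuity and a uniform $L^1$ bound. The concentration in Theorem~\ref{thm:threshold}(ii) is the behavior that this step overlooks. Under the preview law the same data give a global solution for every $c$, with bounded control and $\limsup_{t\to\infty}|e(t)|\le C\ee^{-\nu_0H}$.

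The proof in \cite{ZZL} treats the position of the band in the coefficients as a given function. Global existence fails under that reading as well. Indeed, $w/m$ then solves \eqref{red} with a forcing that is at least $-F+2c(\dot g+kg)/m$ on $(0,1)$, where $g=t^2/(1+t^2)$ and $F$ does not depend on $c$. The solution with constant forcing $-F$ exists on some interval $[0,t_1]$ with $0<t_1<1$. For $c>0$, Lemma~\ref{lem:sep}(a) shows that the two means would differ by at least $2cg(t_1)/m$ at time $t_1$. This is impossible for large $c$.

\section{Concluding remarks}\label{sec:concl}
For undisturbed populations with a positive Lipschitz ON density, we have determined when the linearizing closed loop of \cite{ZZL} is globally solvable. The exceptional global solutions lead to a well-posed tracking law for the same plant with disturbances. This law requires preview, and we do not claim that its disturbance gain can be made small by increasing $k$.

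The analysis concerns the continuum model as formulated in \cite{ZZL}, where $u$ acts both as a drift and as the velocity of the domain. This produces the factor $2$ in \eqref{red}. Our blow-up results make no assertion about the models of \cite{ZLZL,ZZZ}, or about the finite population simulated in \cite{ZZL}. Whether a threshold exists under arbitrary disturbances, for which $w$ may change sign, remains open.

\appendix
\section{Notation and linear theory}\label{app:linear}
We write $\|\cdot\|_r$ for the norm of $L^r(0,1)$, $\one_I$ for the indicator of $I$, and $\log^+=\max\{\log,0\}$. The letter $C$ denotes constants that may change from line to line. We use the singular Gronwall inequality \cite[Lemma~7.1.1]{Henry}: if $\phi\ge0$ is locally bounded, then
\begin{equation}\label{gron}
\phi(t)\le A+C\int_0^t(t-s)^{-1/2}\phi(s)\dd s\ \text{ on }[0,T)\quad\Longrightarrow\quad\phi(t)\le2A\ee^{\pi C^2t}\ \text{ on }[0,T).
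\end{equation}

Let $G(t,z,z')$ be the Neumann heat kernel of $(0,1)$, and let $S(t)$ and $S_1(t)$ be the operators with kernels $G$ and $G_{z'}$. By the method of images, $0\le G\le C(1+t^{-1/2})$, and $S_1(t)$ has norm at most $Ct^{-1/2}$ from measures to $L^1$ and from $L^\infty$ to $C[0,1]$. Testing with $\cos(i\pi z)$, $i=0,1,\dots$, shows that \eqref{weak} is equivalent to
\begin{equation}\label{mild}
w(t)=S(t)w^0+\int_0^tS(t-s)d(s)\dd s+\int_0^tS_1(t-s)\big[(h(s)-\gamma z)w(s)\big]\dd s .
\end{equation}
We need the following standard consequences, in which $h$ is locally bounded.

\smallskip\noindent\textbf{(L1)} Picard iteration in \eqref{mild}, together with \eqref{gron}, gives a unique solution of $\mathrm L(h,d)$ for $w^0\in L^1$ and $|d|\in L^1_\loc$. Uniqueness holds also among locally bounded measure-valued solutions. If $w^0\in C[0,1]$ and $|d|\in L^r_\loc$ with $r>2$, then the first two terms in \eqref{mild} are continuous by H\"older's inequality, and so is $w$. In this case the solutions converge locally uniformly when the initial data converge uniformly and the functions $h$ converge boundedly almost everywhere.

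\smallskip\noindent\textbf{(L2)} Let $U(t,s)$ be the transition operator, acting on measures, of the diffusion $\mathrm dZ=(h-\gamma Z)\dd t+\sqrt2\dd B$ reflected at $0$ and $1$. It\^o's formula and uniqueness give
\[
w(t)=U(t,0)w^0+\int_0^tU(t,s)d(s)\dd s .
\]
In particular, $\mathrm L(h,0)$ preserves probability densities, and $\|w(t)\|_1\le\|w^0\|_1+\int_0^t|d|$.

\smallskip\noindent\textbf{(L3)} Let $w$ be continuous. In \eqref{weak}, take $\varphi(0)=0$ and let $\varphi'$ rise from $0$ to $1$ on $[0,\epsilon]$, equal $1$ on $[\epsilon,1-\epsilon]$, and fall to $0$ on $[1-\epsilon,1]$. Letting $\epsilon\to0$ gives \eqref{moment}. Taking $\varphi'\in C_0^\infty(0,1)$ shows that the distribution function of a probability solution of $\mathrm L(h,0)$ satisfies, in distributions,
\begin{equation}\label{cdf}
N_t=N_{zz}-(h-\gamma z)N_z,\qquad N(0,t)=0,\quad N(1,t)=1 .
\end{equation}

\noindent\textbf{(L4)} Consider the Dirichlet problem
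\[
W_t=W_{zz}-(h-\gamma z)W_z+Q,\qquad W(0,t)=W(1,t)=0,
\]
with a bounded source $Q$ and a $C^1$ datum $W^0$ that vanishes at the endpoints. The argument of (L1), with the Dirichlet heat kernel, gives a unique solution with $W$ and $W_z$ continuous. If $W^0=0$, then on bounded time intervals
\[
\|W(t)\|_{C^1}\le C\int_0^t(t-s)^{-1/2}\|Q(s)\|_\infty\dd s .
\]
The maximum principle carries over from smooth coefficients by approximation. In particular, $W\ge0$ if $W^0\ge0$ and $Q\ge0$.

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
By \eqref{mass}, the law \eqref{lin} can be written as
\begin{equation}\label{affine}
u=(k-\gamma)\xi+\frac1m\Big[w(0,t)-w(1,t)+(k-\gamma)\int_0^1zw\dd z\Big]+\gamma\theta_1-\dot p-kp-\frac{\dot y_d+ky_d}m ,
\end{equation}
where $m$ is a given continuous function without zeros. This is a continuous affine function of $(w,\xi)\in C[0,1]\times\R$, with locally bounded coefficients. Thus \eqref{mild} with $h=h_1$, together with $\xi=\xi^0+\int_0^tu$, is a Volterra system whose nonlinearity is Lipschitz on bounded sets.

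When two solutions are subtracted, the terms containing $w^0$ and $d$ cancel. So $\phi=\|w-\tilde w\|_\infty+|\xi-\tilde\xi|$ satisfies \eqref{gron} with $A=0$ on compact intervals, and it vanishes. Then $u=\tilde u$, and $v=\tilde v$ by (L1).

Under the additional assumptions, the first two terms of \eqref{mild} are continuous. The contraction principle gives a local solution, which extends to a maximal one. Suppose that $T<\infty$ and that $w(1,t)-w(0,t)$ is bounded. By (L2), $\|w\|_1$ is bounded, so \eqref{affine} and Gronwall's inequality bound $\xi$ and $u$. By (L1), $w$ extends continuously to $t=T$. The solution can then be continued, which is a contradiction. \qed

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}
The argument of Appendix~\ref{app:local} gives a unique maximal solution of \eqref{red}, and shows that $\omega$ is unbounded if $T<\infty$. By (L2), $n(\cdot,t)$ is a probability density, so $0<J<1$. The reflection $z\mapsto1-z$ maps \eqref{red} to itself, with $(\omega,J,f)$ replaced by $(-\omega,1-J,-f)$.

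We will also use the following continuity estimate. Let $n$ solve \eqref{red} on $[0,t_1]$, and let $\tilde n$ have the same datum and a forcing with $|f-\tilde f|\le\epsilon$. As long as $\|n-\tilde n\|_\infty\le1$, \eqref{mild} and \eqref{gron}, applied to $\phi=\|n-\tilde n\|_\infty+\epsilon$, give
\begin{equation}\label{cont}
\|n(t)-\tilde n(t)\|_\infty\le2\epsilon\,\ee^{Ct},\qquad t\le t_1 .
\end{equation}
Here $C$ depends only on $\gamma$ and on the bounds of $n$ and $f$ over $[0,t_1]$. In particular, $\tilde n$ exists and satisfies \eqref{cont} up to any $t\le t_1$ with $2\epsilon\ee^{Ct}<1$.

\medskip\noindent\textbf{Step 1: Two estimates for an arbitrary drift.}
In this step $n$ solves $\mathrm L(h,0)$ with any locally bounded $h$ and with $n^0\in\PP$. Put $\kappa=\min n^0\in(0,1]$ and $K=\max n^0\ge1$.

\begin{lemma}\label{lem:two}
For $0\le z\le z'\le1$ and $t\geq0$,
\begin{equation}\label{two}
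2\sqrt{N(z,t)\big(1-N(z',t)\big)}\le\min\big\{1-\kappa(z'-z),\ K-K(z'-z)\big\}.
\end{equation}
Consequently, $n(0,t)\,n(1,t)\le K^2$.
\end{lemma}

\begin{proof}
By (L1) we may assume that $h$ is smooth, so that $N$ is smooth in the interior. Put $\phi=N(z,t)$, $\psi=1-N(z',t)$, and $\Phi=2\sqrt{\phi\psi}$. Let $(A_0,A_1)$ be $(1,\kappa)$ or $(K,K)$. At $t=0$,
\[
\Phi\le\phi+\psi=1-\int_z^{z'}n^0=\int_{[0,1]\setminus[z,z']}n^0\le A_0-A_1(z'-z).
\]
Let $\epsilon>0$, and suppose that $\Phi-A_0+A_1(z'-z)-\epsilon t$ has a positive maximum on $\{z\le z'\}\times[0,t_1]$. At a maximum point we have $t>0$. Also $\Phi>0$ there, so $z>0$ and $z'<1$. Since $\Phi\le1\le A_0$ on the diagonal, $z<z'$. Hence
\[
\Phi_z=A_1,\qquad\Phi_{z'}=-A_1,\qquad(\partial_z-\partial_{z'})^2\Phi\le0,\qquad\Phi_t\ge\epsilon .
\]
The first two relations give $\phi_z/\phi+\psi_{z'}/\psi=0$. Thus the last term vanishes in the identity
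\[
(\partial_z-\partial_{z'})^2\Phi=\frac\Phi2\Big(\frac{\phi_{zz}}\phi+\frac{\psi_{z'z'}}\psi\Big)-\frac\Phi4\Big(\frac{\phi_z}\phi+\frac{\psi_{z'}}\psi\Big)^2 .
\]
By \eqref{cdf},
\[
\Phi_t=(\partial_z-\partial_{z'})^2\Phi-(h-\gamma z)\Phi_z-(h-\gamma z')\Phi_{z'}\le-\gamma A_1(z'-z)\le0,
\]
which is a contradiction. Letting $\epsilon\to0$ proves \eqref{two}. For the last claim, take $z'=1-z$, divide by $2z$, and let $z\to0$.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $R\ge\gamma+\|(\log n^0)'\|_\infty$. If $h\ge-R$ on $(0,t)$, then $n_z\ge-(R+\gamma)n$ at time $t$, in the sense of distributions. If $h\le R$ on $(0,t)$, then $n_z\le Rn$ at time $t$. If both hold, then $n(\cdot,t)\in\PP$ and $n(\cdot,t)\le1+R+\gamma$.
\end{lemma}

\begin{proof}
Suppose that $h\ge-R$. The function $\ell=(\log n^0)'+\gamma z$ takes values in $[-R,R]$. Approximate $h$ and $\ell$, boundedly almost everywhere, by smooth functions $h^{(i)},\ell^{(i)}\ge-R$ such that $\ell^{(i)}=h^{(i)}(0)$ near both endpoints. The probability densities with logarithmic derivative $\ell^{(i)}-\gamma z$ converge uniformly to $n^0$ and satisfy the boundary conditions at $t=0$. For smooth coefficients and smooth compatible data, the solution is $C^{2,1}$ up to the boundary and the initial time \cite[Chapter~IV, Theorem~5.3]{LSU}, and it is smooth inside. By (L1), it suffices to treat this case.

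The function $Y=n_z+(R+\gamma z)n$ satisfies
\[
Y_t-Y_{zz}+(h-\gamma z)Y_z=\gamma(R+h)n\ge0 .
\]
It equals $(R+h)n\ge0$ at the endpoints and $(R+\ell)n^0\ge0$ at $t=0$. So $Y\ge0$, which is the first claim. The second follows in the same way from $Y=-n_z+(R-\gamma z)n$, with $R-h$ and $R-\ell$ in place of $R+h$ and $R+\ell$. If both hold, then $|n_z|\le(R+\gamma)n$. Hence $n$ is Lipschitz and positive, and $n\le1+\|n_z\|_1\le1+R+\gamma$.
\end{proof}

\noindent\textbf{Step 2: A large boundary value forces blow-up at the same endpoint.}

\begin{lemma}\label{lem:trap}
For each $F>0$ there is $\lambda_0>4$, depending only on $\gamma,F,n^0$, with the following property. Let $\lambda\ge\lambda_0$, and let $n$ be the maximal solution of \eqref{red}. Suppose that $\omega(t_*)\le-\lambda^2$ for some $t_*<T$, and that $|f|\le F$ on $(0,t_*+1)$. Then $T\le t_*+4/\lambda$, and for $t\in[t_*,T)$,
\[
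\omega(t)\le-\frac\lambda2,\qquad N(z,t)\ge\Big(\frac12-\frac1\lambda\Big)\big(1-\ee^{-\lambda z}\big).
\]
\end{lemma}

\begin{proof}
Fix the constants
\[
E=F+\gamma,\qquad\mu=2K+E+3,\qquad L=1+\frac{2\mu+2}\kappa .
\]
Below, $\lambda>L$ is large in terms of these constants and $n^0$.

\emph{The profile at the first hitting time.} Let $t_0\in(0,t_*]$ be the first time at which $\omega=-\lambda^2$. Then $n(0,t_0)\ge\lambda^2$, and $h\ge-2\lambda^2-F$ on $(0,t_0)$. Lemma~\ref{lem:grad} gives $n(z,t_0)\ge\lambda^2\ee^{-(2\lambda^2+E)z}$, and so
\[
N(z,t_0)\ge\frac{\lambda^2}{2\lambda^2+E}\big(1-\ee^{-2\lambda^2z}\big).
\]
For large $\lambda$ this implies both $N(z,t_0)\ge(\frac12-\frac1\lambda)(1-\ee^{-2\lambda z})$ and $N(1/\lambda,t_0)\ge\frac12-\frac1\lambda$. We apply \eqref{two} with $z=1/\lambda$ and $z'=L/\lambda$:
\[
2\big(1-N(L/\lambda,t_0)\big)\le\frac{1-(2\mu+2)/\lambda}{1-2/\lambda}\le1-\frac{2\mu}\lambda .
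\]
Thus $N(L/\lambda,t_0)\ge\frac12+\frac\mu\lambda$. Since $N$ is nondecreasing in $z$,
\begin{equation}\label{V0}
N(z,t_0)\ge V^0(\lambda z),\qquad V^0(x):=\Big(\frac12-\frac1\lambda\Big)\big(1-\ee^{-2x}\big)+\frac\mu\lambda\one_{(L,\infty)}(x).
\end{equation}
Note that $0\le V^0\le1$, because $\lambda>L>2\mu$.

\emph{A barrier.} Let $V$ be the bounded solution of $V_s=V_{xx}+V_x$ on $x>0$, with $V(0,s)=0$ and datum $V^0$. Since $1-\ee^{-x}$ is a stationary solution,
\begin{equation}\label{Vb}
\Big(\frac12-\frac1\lambda\Big)(1-\ee^{-x})\le V\le1 .
\end{equation}
The function $\ee^{x/2+s/4}V$ solves the heat equation, and the method of images gives
\[
V_x(0,s)=\int_0^\infty\Pi(x,s)V^0(x)\dd x,\qquad\Pi(x,s)=\frac xs\,\frac{\ee^{-(x-s)^2/(4s)}}{\sqrt{4\pi s}} .
\]
Applied to the stationary solution, the same formula shows that $\int_0^\infty\Pi\,(1-\ee^{-x})\dd x=1$. Therefore
\[
2\lambda V_x(0,s)=(\lambda-2)\big(1+\vartheta(s)\big)+2\mu\int_L^\infty\Pi\dd x,\qquad
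\vartheta(s):=\int_0^\infty\Pi\,(\ee^{-x}-\ee^{-2x})\dd x .
\]
The function $\vartheta$ is positive and continuous, and it tends to $1$ as $s\to0$. So $(\lambda-2)\vartheta\ge\mu$ on $(0,L]$ when $\lambda$ is large. For $s\ge L$ we have $\int_L^\infty\Pi\dd x\ge\int_s^\infty\Pi\dd x\ge\frac12$. In both cases,
\begin{equation}\label{slope}
2\lambda V_x(0,s)\ge\lambda-2+\mu\qquad(s>0).
\end{equation}

\emph{Trapping.} Let $T'=\min\{T,t_*+1\}$. We claim that $2\omega<-\lambda-E$ on $[t_0,T')$. This holds at $t_0$ for large $\lambda$. Suppose that equality occurs for the first time at $t_1\in(t_0,T')$. On $(t_0,t_1)$ we have $h-\gamma z\le2\omega+E\le-\lambda$. Hence $N_t\ge N_{zz}+\lambda N_z$ by \eqref{cdf}. By \eqref{V0}, \eqref{Vb}, and the comparison principle,
\begin{equation}\label{NV}
N(z,t)\ge V\big(\lambda z,\lambda^2(t-t_0)\big)
\end{equation}
on $[0,1]\times[t_0,t_1]$. Both sides vanish at $z=0$, so \eqref{slope} gives $2n(0,t_1)\ge\lambda-2+\mu\ge2K$. By Lemma~\ref{lem:two}, $n(1,t_1)\le K$. Thus
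\[
2\omega(t_1)\le2K-\lambda+2-\mu=-\lambda-E-1,
\]
which contradicts the choice of $t_1$.

The claim and \eqref{NV} therefore hold on $[t_0,T')$. There, \eqref{Jdot} gives $\dot J\le-\lambda/2+F\le-\lambda/4$ for large $\lambda$. Since $0<J<1$, we get $T'-t_0\le4/\lambda<1$, and hence $T'=T$. The lower bound on $N$ follows from \eqref{Vb} and \eqref{NV}.
\end{proof}

We can now prove part (i). Lemma~\ref{lem:grad} gives $n(\cdot,t)\in\PP$ for $t<T$. Suppose that $T<\infty$. Up to reflection, $\inf\omega=-\infty$. Lemma~\ref{lem:trap} then applies for every large $\lambda$, with $F$ a bound of $|f|$ on $(0,T+1)$. It follows that $\omega\to-\infty$ and $\liminf N(z,t)\ge\frac12$ for $z>0$. Hence $n(0,t)\to\infty$, and $n(1,t)\to0$ by Lemma~\ref{lem:two}. If $T=\infty$ and $|f|\le F$, then Lemma~\ref{lem:trap} and its mirror image bound $|\omega|$, and thus $|h|$, in terms of $\gamma,F,n^0$. Lemma~\ref{lem:grad} bounds $n$ and $n_z$.

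\medskip\noindent\textbf{Step 3: Ordered solutions separate exponentially.}
Let $n$ and $\tilde n$ solve \eqref{red} with the same datum and with forcings $f$ and $\tilde f$, on a common interval $[0,T_1)$. Write $\Delta f=f-\tilde f$, define $\Delta\omega$ and $\Delta h$ likewise, and put $M=J-\tilde J$. Let $\varepsilon=\frac12\min\{\varrho,\gamma\}$, so that $0<\varepsilon<\frac12$.

\begin{lemma}\label{lem:sep}
\textup{(a)} If $t<T_1$ and $\Delta f\ge0$ on $(0,t)$, then $\Delta\omega\ge0$ on $[0,t]$ and $M(t)\ge\int_0^t\Delta f$.

\textup{(b)} Let $a_1>0$ and $a_j=a_1\ee^{\nu_0(j-1)}$. Suppose that $\Delta f\ge0$ on $(0,1)$, that $\int_0^1\Delta f\ge a_1$, and that $\Delta f\ge-\varepsilon a_j$ on $(j,j+1)$ for all $j\ge1$. Then $M(j)\ge a_j$ for all integers $1\le j<T_1$.
\end{lemma}

\begin{proof}
Put $W=\tilde N-N$. It vanishes at the endpoints and at $t=0$, and by \eqref{cdf},
\begin{equation}\label{W}
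W_t=W_{zz}-(h-\gamma z)W_z+\tilde n\,\Delta h .
\end{equation}
Moreover,
\begin{equation}\label{rel}
M=\int_0^1W\dd z,\quad\Delta\omega=W_z(0,t)-W_z(1,t),\quad\Delta h=2\Delta\omega+\gamma M+\Delta f,\quad\dot M=\Delta\omega+\Delta f .
\end{equation}
Regard $h$ and $\tilde n\ge0$ as fixed coefficients in \eqref{W}. Then $\Delta\omega$ and $M$ are linear functions of $\Delta h$, which we write as $\Delta\omega=\mathcal K_1\Delta h$ and $M=\mathcal K_2\Delta h$. By (L4), these Volterra operators preserve nonnegativity and are dominated by the kernel $C(t-s)^{-1/2}$ on compact intervals. The Neumann series of $(I-2\mathcal K_1-\gamma\mathcal K_2)^{-1}$ and $(I-2\mathcal K_1)^{-1}$ therefore converge in $L^\infty(0,t)$ and preserve nonnegativity.

By \eqref{rel} and the first series, $\Delta f\ge0$ implies $\Delta h\ge0$. Then $W\ge0$ and $\Delta\omega\ge0$, which proves (a). The second series shows that
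\begin{equation}\label{pos}
\gamma M+\Delta f\ge0\text{ on }(0,t)\quad\Longrightarrow\quad\Delta h,\ W,\ \Delta\omega\ge0\text{ on }(0,t).
\end{equation}

Next we show that, for $j+1<T_1$,
\begin{equation}\label{abs}
\Delta h\ge0\text{ on }(0,j+1)\quad\Longrightarrow\quad\int_j^{j+1}\Delta\omega\dd t\ge\varrho M(j).
\end{equation}
Let $\underline W$ solve \eqref{W} without its last term on $[j,j+1]$, with zero boundary values and datum $W(\cdot,j)\ge0$. Then $0\le\underline W\le W$. The function $\psi=\ee^{\gamma(t-j)}\underline W$ solves $\psi_t=\psi_{zz}-((h-\gamma z)\psi)_z$ and vanishes at the endpoints. It is thus bounded by the solution of this equation on $\R$ whose datum is $W(\cdot,j)$ extended by zero. Over one unit of time, the fundamental solution on $\R$ is a translate of the density of $\mathcal G$, whatever $h$ is. Among intervals of length $1$, the centered one has the largest Gaussian measure. Therefore
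\[
\int_0^1\psi(z,j+1)\dd z\le\mathbb P\big(|\mathcal G|\le\tfrac12\big)M(j).
\]
Comparing the boundary derivatives of $W$ and $\underline W$, we obtain
\[
\int_j^{j+1}\Delta\omega\dd t\ge\ee^{-\gamma}\int_j^{j+1}\big(\psi_z(0,t)-\psi_z(1,t)\big)\dd t
=\ee^{-\gamma}\Big(M(j)-\int_0^1\psi(z,j+1)\dd z\Big)\ge\varrho M(j),
\]
which is \eqref{abs}.

We prove by induction that $M(j)\ge a_j$ and that $\gamma M+\Delta f\ge0$ on $(0,j)$. For $j=1$ this follows from (a). Assume it for $j$, and let $j+1<T_1$. As long as $M\ge a_j/2$ on $[j,t]\subset[j,j+1]$, we have $\gamma M+\Delta f\ge(\gamma/2-\varepsilon)a_j\ge0$ there. Then \eqref{pos} and \eqref{rel} give $M(t)\ge(1-\varepsilon)a_j>a_j/2$. By continuity, these inequalities hold on all of $[j,j+1]$. Now \eqref{abs} applies, and
\[
M(j+1)\ge(1+\varrho)M(j)-\varepsilon a_j\ge(1+\varrho/2)a_j=a_{j+1}.\qedhere
\]
\end{proof}

\noindent\textbf{Step 4: Proof of (ii) and (iii).}
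Let $\omega_c$ correspond to the forcing $f+cq$, and set
\[
\mathcal A_\pm=\{c\in\R:\ T(c)<\infty\text{ and }\omega_c(t)\to\pm\infty\text{ as }t\uparrow T(c)\}.
\]
These sets are disjoint. By (i), their union is $\{c:T(c)<\infty\}$.

They are nonempty. Fix $t_1\in(0,T(0))$ and take $c$ with $c\int_0^{t_1}q\ge1$. Compare the solutions for $c$ and for $0$. Since $M<1$, Lemma~\ref{lem:sep}(a) gives $T(c)\le t_1$. It also gives $\omega_c\ge\omega_0$, so $\omega_c$ is bounded below and $c\in\mathcal A_+$. In the same way, $-c\in\mathcal A_-$.

They are open. Let $c\in\mathcal A_-$, and let $F$ bound $|f+c'q|$ on $(0,T(c)+1)$ for all $|c'-c|\le1$. Take $\lambda_0$ from Lemma~\ref{lem:trap}, and choose $t_*<T(c)$ with $\omega_c(t_*)<-\lambda_0^2$. By \eqref{cont}, $T(c')>t_*$ and $\omega_{c'}(t_*)<-\lambda_0^2$ for all $c'$ near $c$. By Lemma~\ref{lem:trap}, $T(c')<\infty$ and $\omega_{c'}$ stays negative after $t_*$. Thus $c'\in\mathcal A_-$. The set $\mathcal A_+$ is open by reflection.

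Since $\R$ is connected, some $c_*$ lies in neither set, and $T(c_*)=\infty$. For $c\ne c_*$, apply Lemma~\ref{lem:sep}(b) to the solutions with parameters $\max\{c,c_*\}$ and $\min\{c,c_*\}$, taking $a_1=|c-c_*|\int_0^1q$. Since $M<1$, every integer $1\le j<T(c)$ satisfies $a_1\ee^{\nu_0(j-1)}<1$. This gives the upper bound on $T(c)$, and with it the uniqueness of $c_*$. By Lemma~\ref{lem:sep}(a), $(c-c_*)(\omega_c-\omega_{c_*})\ge0$, which determines the sign of the limit of $\omega_c$. If $f$ and $q$ are bounded, then so is the solution for $c_*$, by (i). The constant in \eqref{cont} is then independent of $t_1$, and the lower bound on $T(c)$ follows. This proves (ii).

For (iii), let $D$ be the essential supremum in the statement, which we may assume to be finite. Put $c=\mathcal C(n^0,f)$, $\tilde c=\mathcal C(n^0,\tilde f)$, and $C_\gamma=\ee^{\nu_0}+\ee^{2\nu_0}/\varepsilon$. Suppose that $c-\tilde c>C_\gamma D$, and set
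\[
a_1=c-\tilde c-\ee^{\nu_0}D>\ee^{2\nu_0}D/\varepsilon .
\]
The difference of the forcings $f+c\one_{[0,1)}$ and $\tilde f+\tilde c\one_{[0,1)}$ is at least $a_1$ on $(0,1)$. On $(j,j+1)$, $j\geq1$, it is at least $-D\ee^{\nu_0(j+1)}\ge-\varepsilon a_j$. Both solutions are global, so Lemma~\ref{lem:sep}(b) gives $M(j)\to\infty$, which is impossible. Exchanging $f$ and $\tilde f$ completes the proof of Proposition~\ref{prop:red}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\langle d,1\rangle=0$, the term $\Gamma=\langle d,z\rangle$ in \eqref{error} does not depend on the solution. Thus $X=\xi+J$ depends on $c$ only through the term $c\hat g/m$, and $f=2\dot X+\gamma(X-\theta_1)$ only through $cq$, with $q$ as in \eqref{q}. The calculation of Section~\ref{sec:design} shows that $n=w/m$ solves $\mathrm L(h,d/m)$, with
\[
h=2\omega+\gamma J+f-2\Gamma/m,\qquad\dot J=\omega+f-\Gamma/m .
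\]
Suppose that both $c_0$ and some $c\neq c_0$ give global solutions. Call them $n$ and $\tilde n$, where $n$ has the larger parameter. The terms $d$ and $\Gamma$ cancel in their difference, so \eqref{W} and \eqref{rel} hold with $\Delta f=|c-c_0|q$. Equation \eqref{W} can also be written with $(\tilde h,n)$ in place of $(h,\tilde n)$ as coefficients. The proof of Lemma~\ref{lem:sep} therefore needs only one of the two densities to be nonnegative, and it gives $M(j)\to\infty$. But $|M|\le\|n\|_1+\|\tilde n\|_1$ is bounded by Theorem~\ref{thm:L1}, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} B.~Andrews and J.~Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.}, 24:899--916, 2011.
\bibitem{BF} S.~Bashash and H.~K. Fathy. Modeling and control of aggregate air conditioning loads for robust renewable power management. \emph{IEEE Trans. Control Syst. Technol.}, 21:1318--1327, 2013.
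\bibitem{Callaway} D.~S. Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. \emph{Energy Convers. Manag.}, 50:1389--1400, 2009.
\bibitem{CHMV} V.~Calvez, R.~J. Hawkins, N.~Meunier, and R.~Voituriez. Analysis of a nonlocal model for spontaneous cell polarization. \emph{SIAM J. Appl. Math.}, 72:594--622, 2012.
\bibitem{Coghi} M.~Coghi, W.~Dreyer, P.~K. Friz, P.~Gajewski, C.~Guhlke, and M.~Maurelli. A McKean--Vlasov SDE and particle system with interaction from reflecting boundaries. \emph{SIAM J. Math. Anal.}, 54:2251--2294, 2022.
\bibitem{DCP} S.~Devasia, D.~Chen, and B.~Paden. Nonlinear inversion-based output tracking. \emph{IEEE Trans. Autom. Control}, 41:930--942, 1996.
\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.
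\bibitem{LSU} O.~A. Lady\v zenskaja, V.~A. Solonnikov, and N.~N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{LMM} T.~Lepoutre, N.~Meunier, and N.~Muller. Cell polarisation model: the 1D case. \emph{J. Math. Pures Appl.}, 101:152--171, 2014.
\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.
\bibitem{MC} R.~Malham\'e and C.-Y. Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. \emph{IEEE Trans. Autom. Control}, 30:854--860, 1985.
\bibitem{MS} N.~Meunier and P.~Souplet. Convergence, concentration and critical mass phenomena in a model of cell motion with boundary signal production. arXiv:2303.08654, 2023.
\bibitem{Moura} S.~Moura, V.~Ruiz, and J.~Bendtsen. Modeling heterogeneous populations of thermostatically controlled loads using diffusion-advection PDEs. In \emph{Proc. ASME Dynamic Systems and Control Conference}, 2013.
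\bibitem{ZZZ} Z.~Zhang, J.~Zheng, and G.~Zhu. Power tracking control of heterogeneous populations of thermostatically controlled loads with partially measured states. \emph{IEEE Access}, 12:57674--57687, 2024.
\bibitem{ZLZL} J.~Zheng, G.~Laparra, G.~Zhu, and M.~Li. Aggregate power control of heterogeneous TCL populations governed by Fokker--Planck equations. \emph{IEEE Trans. Control Syst. Technol.}, 28:1915--1927, 2020.
\bibitem{ZZL} J.~Zheng, G.~Zhu, and M.~Li. A PDE-based power tracking control of heterogeneous TCL populations. arXiv:2010.10819, 2020. A chapter version appeared in \emph{Handbook of Smart Energy Systems}, Springer, 2022. All references here are to the arXiv version.
\bibitem{ZD} Q.~Zou and S.~Devasia. Preview-based stable-inversion for output tracking of linear systems. \emph{J. Dyn. Syst. Meas. Control}, 121:625--630, 1999.
\end{thebibliography}

\end{document}
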